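\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{Rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\tolaw}{\xrightarrow[n\to\infty]{\mathcal L}}
\newcommand{\toprob}{\xrightarrow[n\to\infty]{\P}}

\title{A short proof of asymptotic normality for kernel estimators of periodic time varying AR(1)--processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the two central limit theorems of Bardet and Doukhan for the kernel estimator of $a_s(u)$ in the model $X_t=a_t(t/nT)X_{t-1}+\xi_t$, $a_{t+T}\equiv a_t$. One summation identity reduces weighted sums of the $X_t^2$ to sums of independent variables, and both theorems then follow from the martingale central limit theorem. For coefficients of regularity $\rho\in[1,2]$, the proof needs no symmetry of the noise and only a moment of order $4\rho/(\rho+1)$, which cannot be lowered. We also correct an index in the limit distribution.
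\end{abstract}

\section{Introduction}

Autoregressions with slowly varying coefficients are the basic examples of the locally stationary processes of Dahlhaus \cite{dahl96,dah}. To describe seasonal dynamics, Bardet and Doukhan \cite{BD} introduced the periodic version
\begin{equation}\label{AR1}
X^{(n)}_t=a_t\Big(\frac t{nT}\Big)X^{(n)}_{t-1}+\xi_t,\qquad 1\le t\le nT,\qquad a_{t+T}\equiv a_t,
\end{equation}
with a known period $T\ge1$. They proved two central limit theorems for a kernel estimator of $a_s(u)$. The first assumes only that the noise has a finite variance. The second allows larger bandwidths when the coefficients have regularity $\rho\in(1,2]$, for a symmetric noise with a moment of order $4-2\rho/(5\rho-4)$.

Their proof splits the estimation error into a martingale and a bias term, both divided by a weighted sum of squares. These are handled with expansions of the second and fourth moments of the process, a law of large numbers for mixingales, an Orlicz norm built from the law of the noise, covariance estimates for the squares, and a second process driven by a truncated noise.

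For $T=1$ and compactly supported kernels there is another route, which approximates the process by stationary ones and proves limit theorems for those; see Dahlhaus, Richter and Wu \cite{DRW}. In this way Bardet, Doukhan and Wintenberger \cite[Corollary 4.1]{BDW} recover the case $\rho\le1$ from a general theorem on contrast estimators. Kristensen and Lee \cite[Corollary 1]{KL} obtain the second order bias under a covariance condition which, for this model, generally requires four moments.

\medskip
We keep the splitting of \cite{BD} and its use of the martingale central limit theorem, but need none of the other tools above. The denominator, the conditional variance of the martingale and the bias term all have the form $\sum_t w_tX_{t-1}^2$. We square \eqref{AR1} and run the resulting recursion backwards on the weights $w_t$. After centring, the sum becomes $\sum_tW_t(\xi_t^2-\sigma^2)$, with deterministic $W_t$, plus terms that second moments control. This single estimate (Lemma \ref{squares}) handles the three sums in both theorems. The Lindeberg condition is immediate, because $|X_{t-1}\xi_t|$ is bounded by a square integrable variable whose law depends on neither $t$ nor $n$.

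The closest argument we know is that of Arkoun and Pergamenchtchikov \cite[Lemma A.2]{AP}, who also square the recursion, for $T=1$ and under four moments. They freeze the coefficient at $u$ and use the smoothness of the weights to bound the resulting errors. The backward recursion creates no such errors and asks for no smoothness of the weights, so periodicity costs nothing. Reducing sample moments of a linear process to sums over its innovations by an algebraic identity is the method of Phillips and Solo \cite{PS}. Our bound for the sum of independent variables is the usual truncation from the Marcinkiewicz--Zygmund law of large numbers.

\medskip
Section \ref{estim} gives the assumptions and the two theorems. Section \ref{examples} contains two examples, one on the form of the limit and one on the moment condition. The proofs are in Section \ref{proofs}.

\section{Central limit theorems for the kernel estimator of a periodic tvAR(1) process}\label{estim}

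\subsection{The process and its local variances}

Let $(\xi_t)_{t\in\Z}$ be i.i.d.\ with $\E\xi_0=0$ and $\E\xi_0^2=\sigma^2\in(0,\infty)$. The process $X_t=X_t^{(n)}$ is defined by \eqref{AR1}. Its initial value $X_0$ is square integrable, independent of the noise and the same for all $n$; for instance $X_0=0$.

\begin{Def}
For $0<\rho\le1$, $\mathcal C^\rho$ is the class of $\rho$-H\"older functions on $[0,1]$. For $1<\rho\le2$, it is the class of differentiable functions on $[0,1]$ with derivative in $\mathcal C^{\rho-1}$.
\end{Def}

For $\rho\in\{1,2\}$ this class contains the $\rho$ times continuously differentiable functions used in \cite{BD}.

\medskip\noindent
{\bf Assumption (A$(\rho)$):} The functions $a_t$, $t\in\Z$, belong to $\mathcal C^\rho$, satisfy $a_{t+T}=a_t$, and $\alpha=\sup_{t,v}|a_t(v)|<1$.

\medskip
With $\beta_{t,i}=\prod_{j=0}^ia_{t-j}^2$, define the local variances, denoted $\gamma_t^{(2)}$ in \cite{BD}, by
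\begin{equation}\label{gamma}
\gamma_t(v)=\sigma^2\Big(1+\sum_{i\ge0}\beta_{t,i}(v)\Big)
=\sigma^2\,\frac{1+\sum_{i=0}^{T-2}\beta_{t,i}(v)}{1-\beta_{t,T-1}(v)}.
\end{equation}
The two expressions agree because $\beta_{t,i+T}=\beta_{t,T-1}\beta_{t,i}$. Clearly $\gamma_{t+T}=\gamma_t\ge\sigma^2$.

\begin{prop}\label{first}
Under Assumption (A$(\rho)$):
\begin{enumerate}
\item $\gamma_t\in\mathcal C^\rho$ and $\gamma_t=\sigma^2+a_t^2\gamma_{t-1}$.
\item $|X_t|\le U_t:=|X_0|+\sum_{k\ge0}\alpha^k|\xi_{t-k}|$. The variables $U_{t-1}$ and $\xi_t$ are independent and square integrable, and their laws depend on neither $t$ nor $n$.
\end{enumerate}
\end{prop}

\subsection{The estimator and its limit distribution}

\noindent
{\bf Assumption (K):} The kernel $K:\R\to\R$ is even and Lipschitz, $\int K=1$, and $|K(z)|\le Ce^{-\kappa|z|}$ for some $C,\kappa>0$.

\medskip
Every kernel allowed in the theorems of \cite{BD}, compactly supported or not, satisfies (K). As in \cite{BD}, the bandwidths $b_n>0$ always satisfy $b_n\to0$ and $nb_n\to\infty$. Fix $u\in(0,1)$ and $s\in\{1,\dots,T\}$, let $I_{n,s}=\{s,s+T,\dots,s+(n-1)T\}$, and set
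\[
\widehat a_s(u)=\frac{\sum_{t\in I_{n,s}}K\big(\frac{t/(nT)-u}{b_n}\big)X_tX_{t-1}}{\sum_{t\in I_{n,s}}K\big(\frac{t/(nT)-u}{b_n}\big)X_{t-1}^2},
\]
with $\widehat a_s(u)=0$ if the denominator vanishes.

\begin{theo}\label{theo1}
Let $0<\rho\le2$ and assume (A$(\rho)$) and (K). If $nb_n^{1+2(\rho\wedge1)}\to0$, then
\begin{equation}\label{CLT}
\sqrt{nb_n}\,\big(\widehat a_s(u)-a_s(u)\big)\tolaw\mathcal N\Big(0,\ \frac{\sigma^2}{\gamma_{s-1}(u)}\int_\R K^2(z)\,dz\Big).
\end{equation}
\end{theo}

A higher moment allows larger bandwidths.

\begin{theo}\label{theo2}
Let $1\le\rho\le2$ and assume (A$(\rho)$), (K) and $\E|\xi_0|^{4\rho/(\rho+1)}<\infty$. If $nb_n^{1+2\rho}\to0$, then \eqref{CLT} holds. If instead $\rho=2$, $a_s''(u)$ exists and $b_n=c\,n^{-1/5}$ with $c>0$, then \eqref{CLT} holds with the mean $0$ replaced by
\[
\mu(u)=\frac{c^{5/2}}{\gamma_{s-1}(u)}\Big(\frac12a_s''(u)\gamma_{s-1}(u)+a_s'(u)\gamma_{s-1}'(u)\Big)\int_\R z^2K(z)\,dz .
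\]
\end{theo}

\begin{Rem}
These are Theorems 2.1 and 2.2 of \cite{BD}, with one correction. The limit is written there with $\gamma_s$ in place of $\gamma_{s-1}$, whereas the regressor $X_{t-1}$, $t\in I_{n,s}$, belongs to season $s-1$. The two versions coincide for $T=1$. Section \ref{index} shows that the correction is necessary in general.
\end{Rem}

\begin{Rem}
The hypotheses of Theorem \ref{theo2} are weaker than those of \cite{BD}. The noise need not be symmetric, and
\[
\Big(4-\frac{2\rho}{5\rho-4}\Big)-\frac{4\rho}{\rho+1}=\frac{2(\rho-1)(8-\rho)}{(\rho+1)(5\rho-4)}\ge0\qquad(1\le\rho\le2).
\]
Both orders equal $2$ at $\rho=1$ (the aside ``$\beta=2$ if $\rho=2$'' in \cite{BD} should read $\rho=1$). At $\rho=2$ the order drops from $10/3$ to $8/3$. In particular, the Student $t(3)$ noise simulated in \cite{BD} is covered for every $\rho\le2$.
\end{Rem}

\section{Two examples}\label{examples}

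Neither example is used in the proof of the theorems.

\subsection{The index in the limit distribution}\label{index}

Take $T=2$, $X_0=0$, $a_1\equiv\theta\in(-1,1)$ and $a_2\equiv0$. Then $X_{t-1}=\xi_{t-1}$ for odd $t\ge3$. Hence $\widehat a_1(u)-\theta$ is a ratio of weighted sums of $\xi_t\xi_{t-1}$ and $\xi_{t-1}^2$, and its limit law cannot depend on $\theta$. This agrees with $\sigma^2/\gamma_0=1$ and rules out $\sigma^2/\gamma_1=1/(1+\theta^2)$.

\subsection{A noise with heavy tails}

The noise below has all moments of order less than $q$. So the order $4\rho/(\rho+1)$ in Theorem \ref{theo2} cannot be lowered, even for a symmetric noise and a smooth coefficient.

\begin{prop}\label{sharp}
Let $1<\rho\le2$ and $2<q<4\rho/(\rho+1)$, and assume (K). Take $T=1$, $a_1(v)=v-\frac12$, $u=\frac12$, and $\xi_0$ symmetric with $\P(|\xi_0|>x)=x^{-q}$ for $x\ge1$. If $b_n=n^{-1/(2\rho+1)}$ or $b_n=n^{-1/(2\rho+1)}/\log n$, then $\sqrt{nb_n}\,(\widehat a_1(u)-a_1(u))$ is not tight.
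\end{prop}

\section{Proofs}\label{proofs}

\begin{proof}[Proof of Proposition \ref{first}]
The series in \eqref{gamma} gives the recursion. The fraction is a rational function of $a_1,\dots,a_T$ with denominator at least $1-\alpha^{2T}$, so $\gamma_t\in\mathcal C^\rho$. Item 2 follows by iterating $|X_t|\le\alpha|X_{t-1}|+|\xi_t|$ and noting that $\|U_t\|_2\le\|X_0\|_2+\sigma/(1-\alpha)$.
\end{proof}

From now on (A$(\rho)$) and (K) hold, $n$ is large, and $C$ denotes constants independent of $n$ and $t$. Write
\[
N=nT,\quad b=b_n,\quad m=nb,\quad r=\rho\wedge1,\quad v_t=\frac tN,\quad z_t=\frac{v_t-u}b,\quad A_t=a_t(v_t),
\]
and centre the squares by setting
\[
e_{t-1}=X_{t-1}^2-\gamma_{t-1}(v_t),\qquad 1\le t\le N.
\]
Call deterministic weights $w_t=w_{n,t}$ \emph{admissible} if $\max_t|w_t|\le C$ and $\sum_t|w_t|\le Cm$. Such weights also satisfy $\sum_tw_t^2\le Cm$.

\begin{lem}\label{squares}
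Let $1\le p<2$, with $p=1$ if $\rho<1$, and suppose that $\E|\xi_0|^{2p}<\infty$. Then, for admissible weights,
\[
\E\Big|\sum_{t=1}^Nw_te_{t-1}\Big|=o(m^{1/p}).
\]
\end{lem}

\begin{proof}
Put $\eta_t=\xi_t^2-\sigma^2$. Squaring \eqref{AR1} and using $\gamma_t=\sigma^2+a_t^2\gamma_{t-1}$ gives, for $1\le t<N$,
\[
e_t-A_t^2e_{t-1}=\eta_t+2A_tX_{t-1}\xi_t+\Delta_t,\qquad \Delta_t=\gamma_t(v_t)-\gamma_t(v_{t+1}),\quad|\Delta_t|\le Cn^{-r}.
\]
Define new weights backwards by $W_N=0$ and $W_{t-1}=w_t+A_t^2W_t$. Taking the maximum and the sum over $t$ in $|W_{t-1}|\le|w_t|+\alpha^2|W_t|$ shows that they are admissible. Substituting $w_t=W_{t-1}-A_t^2W_t$, we obtain the identity
\[
\sum_{t=1}^Nw_te_{t-1}=W_0e_0+\sum_{t=1}^{N-1}W_t\big(\eta_t+2A_tX_{t-1}\xi_t+\Delta_t\big).
\]
The variables $X_{t-1}\xi_t$ are orthogonal, and bounded in $L^2$ by Proposition \ref{first}. Hence
\begin{equation}\label{reduction}
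\E\Big|\sum_{t=1}^Nw_te_{t-1}-S_n\Big|\le C\big(1+\sqrt m+mn^{-r}\big),\qquad\text{where } S_n=\sum_{t=1}^{N-1}W_t\eta_t.
\end{equation}
This bound is $o(m^{1/p})$, since $p<2$ and $mn^{-r}$ is always $o(m)$ and equals $b$ when $\rho\ge1$.

It remains to bound $S_n$, whose terms are independent and centred. Let $L=m^{1/p}$. Split $\eta_t$ according to whether $|\eta_t|\le L$ or not, and centre both parts. Bounding the first sum in $L^2$ and the second in $L^1$ gives
\[
\E|S_n|\le C\big(m\,\E[\eta_0^2;|\eta_0|\le L]\big)^{1/2}+Cm\,\E\big[|\eta_0|;|\eta_0|>L\big]\le CL\big(\sqrt{\varepsilon_n}+\varepsilon_n\big),
\]
where $\varepsilon_n=\E\min(L^{p-2}\eta_0^2,\,L^{p-1}|\eta_0|)$. This minimum is at most $|\eta_0|^p$ and tends to $0$, so $\varepsilon_n\to0$ by dominated convergence.
\end{proof}

The second lemma collects routine facts on Riemann sums. Put $K_t=K(z_t)$ for $t\in I_{n,s}$ and $K_t=0$ otherwise.

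\begin{lem}\label{Riemann}
For each real $k\ge0$ the weights $|z_t|^kK_t$ are admissible. If $H(z)$ is one of $K(z)$, $K^2(z)$, $zK(z)$, $z^2K(z)$, then
\[
\frac1m\sum_{t\in I_{n,s}}H(z_t)=\int_\R H(z)\,dz+O\big(m^{-1/2}+b^2\big).
\]
\end{lem}

\begin{proof}
The points $z_t$, $t\in I_{n,s}$, have spacing $1/m$, and $|z|^k|K(z)|\le Ce^{-\kappa|z|/2}$. Summing two geometric series proves the first claim.

The cells $[z_t,z_t+1/m)$, $t\in I_{n,s}$, tile an interval containing $[-\delta/b,\delta/b]$, where $\delta=\frac12\min(u,1-u)$. Outside it, the integral of $|H|$ is at most $(b/\delta)^2\int z^2|H(z)|\,dz$. On the cell of $z_t$, the difference $|H(z)-H(z_t)|$ is bounded both by $C(1+z^2)/m$ and by $C(1+z^2)e^{-\kappa|z|}$. It is therefore bounded by their geometric mean, whose integral over $\R$ is $O(m^{-1/2})$.
\end{proof}

We use the martingale central limit theorem in the following form \cite[Corollary 3.1]{HH}. For each $n$, let $(Y_{n,t})_{1\le t\le N}$ be square integrable martingale differences for a filtration $(\mathcal F_t)$. Suppose that $\sum_t\E[Y_{n,t}^2\mid\mathcal F_{t-1}]$ tends in probability to a constant $V$, and that $\sum_t\E[Y_{n,t}^2;|Y_{n,t}|>\varepsilon]\to0$ for every $\varepsilon>0$. Then $\sum_tY_{n,t}$ tends in law to $\mathcal N(0,V)$.

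\begin{proof}[Proof of Theorems \ref{theo1} and \ref{theo2}]
Since $\mathcal C^\rho\subset\mathcal C^1$ for $\rho>1$, we may assume $\rho\le1$ in Theorem \ref{theo1}. Define
\[
\lambda_n=\sqrt m\,b^\rho\qquad\text{and}\qquad\frac1p=\frac12+\frac r{2\rho}.
\]
Thus $2p=2$ if $\rho\le1$ and $2p=4\rho/(\rho+1)$ if $\rho\ge1$, so $\E|\xi_0|^{2p}<\infty$ in both theorems. Also $\lambda_n\to0$, except in the non-centred case, where $\lambda_n=c^{5/2}$.

Write $a=a_s$ and $\gamma=\gamma_{s-1}$. For $t\in I_{n,s}$ we have $X_t=a(v_t)X_{t-1}+\xi_t$ and $X_{t-1}^2=\gamma(v_t)+e_{t-1}$. Hence, when $D_n\ne0$,
\begin{equation}\label{split}
\sqrt m\,\big(\widehat a_s(u)-a(u)\big)=\frac{M_n+R_n+B_n}{D_n},
\end{equation}
where
\begin{align*}
D_n&=\frac1m\sum_tK_tX_{t-1}^2, & R_n&=\frac1{\sqrt m}\sum_tK_t\big(a(v_t)-a(u)\big)e_{t-1},\\
M_n&=\frac1{\sqrt m}\sum_tK_tX_{t-1}\xi_t, & B_n&=\frac1{\sqrt m}\sum_tK_t\big(a(v_t)-a(u)\big)\gamma(v_t).
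\end{align*}

\noindent{\bf 1/ The denominator.}
Let $j\in\{1,2\}$. We have $|\gamma(v_t)-\gamma(u)|\le Cb^r|z_t|^r$. So Lemma \ref{Riemann}, and Lemma \ref{squares} with exponent $1$, give
\begin{equation}\label{LLN}
\frac1m\sum_tK_t^jX_{t-1}^2=\frac{\gamma(u)}m\sum_tK_t^j+O(b^r)+\frac1m\sum_tK_t^je_{t-1}\toprob\gamma(u)\int K^j.
\end{equation}
In particular $D_n\to\gamma(u)>0$ in probability.

\medskip\noindent{\bf 2/ The martingale.}
The terms of $M_n$ are martingale differences for $\mathcal F_t=\sigma(X_0,\xi_i:i\le t)$. By \eqref{LLN} with $j=2$, the sum of their conditional variances tends in probability to $\sigma^2\gamma(u)\int K^2$. Let $Z=U_0|\xi_1|$, which is square integrable. By Proposition \ref{first}, the Lindeberg sum is at most
\[
\Big(\frac1m\sum_tK_t^2\Big)\,\E\big[Z^2;\ \|K\|_\infty Z>\varepsilon\sqrt m\,\big]\longrightarrow0.
\]
Therefore $M_n$ tends in law to $\mathcal N\big(0,\sigma^2\gamma(u)\int K^2\big)$.

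\medskip\noindent{\bf 3/ The random part of the bias.}
The weights $w_t=b^{-r}K_t(a(v_t)-a(u))$ are admissible, because $|w_t|\le C|z_t|^r|K_t|$. By Lemma \ref{squares} and the choice of $p$,
\[
\E|R_n|=o\big(b^rm^{1/p-1/2}\big)=o\big(\lambda_n^{r/\rho}\big)\longrightarrow0.
\]

\noindent{\bf 4/ The deterministic part of the bias.}
For $u+h\in[0,1]$, write
\[
\big(a(u+h)-a(u)\big)\gamma(u+h)=d_1h+g(h),
\]
with $d_1=0$ if $\rho\le1$ and $d_1=a'(u)\gamma(u)$ if $\rho>1$. Then $|g(h)|\le C|h|^\rho$. As $\int zK(z)\,dz=0$, Lemma \ref{Riemann} shows that the linear term contributes $O(b+\sqrt m\,b^3)=O(b+\lambda_nb^{3-\rho})=o(1)$ to $B_n$. Thus
\[
B_n=\frac1{\sqrt m}\sum_tK_t\,g(bz_t)+o(1)=O(\lambda_n)+o(1),
\]
which tends to $0$ when $\lambda_n\to0$.

In the non-centred case, Taylor's formula gives $g(h)=d_2h^2+o(h^2)$ with $d_2=\frac12a''(u)\gamma(u)+a'(u)\gamma'(u)$. So for every $\varepsilon>0$ we have $|g(h)-d_2h^2|\le\varepsilon h^2+C_\varepsilon|h|^3$, and Lemma \ref{Riemann} yields
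\[
\Big|B_n-c^{5/2}d_2\int z^2K(z)\,dz\Big|\le C(\varepsilon+C_\varepsilon b)+o(1),
\]
with $C$ independent of $\varepsilon$. Hence $B_n\to\gamma(u)\mu(u)$.

\medskip
Both theorems now follow from \eqref{split} and Slutsky's lemma.
\end{proof}

\begin{Rem}
Regularity of the $a_t$ on a neighbourhood $[u-2\delta,u+2\delta]$ of $u$ is enough. The Taylor bounds at $u$ extend to $[0,1]$ by boundedness, so only the terms $W_t\Delta_t$ with $|v_t-u|>\delta$ need attention. The weights used above satisfy $|w_t|\le Ce^{-\kappa|z_t|/2}$. So do the $W_t$, because $|W_t|\le\sum_{k\ge1}\alpha^{2k-2}|w_{t+k}|$ and $|z_{t+k}-z_t|\le k/m$. These terms therefore add up to $O(me^{-\kappa\delta/(2b)})$, which tends to $0$ since $m=O(b^{-2\rho})$.
\end{Rem}

\begin{proof}[Proof of Proposition \ref{sharp}]
Suppose that the sequence is tight. Steps 1/, 2/ and 4/ use only the variance of the noise and the bound $\lambda_n\le C$, so $R_n$ is tight by \eqref{split}. Here $R_n=bm^{-1/2}\sum_tw_te_{t-1}$ with $w_t=z_tK_t$, and \eqref{reduction} gives $S_n=O_\P(\sqrt m/b)$. Now $\sqrt m/b=m^{(\rho+1)/(2\rho)}\lambda_n^{-1/\rho}$, where $(\rho+1)/(2\rho)<2/q$ and $\lambda_n^{-1}$ grows at most like a power of $\log m$. Hence
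\begin{equation}\label{small}
S_n=o_\P(m^{2/q}).
\end{equation}

On the other hand, $|zK(z)|\ge2\delta$ on some interval of positive length, for some $\delta>0$. Since $|w_t|\le|W_{t-1}|+|W_t|$, at least $c_1m$ indices $1\le t<N$ have $|W_t|\ge\delta$, with $c_1>0$. Let primes refer to an independent copy of the noise. For some $c_2>0$,
\[
\P\big(|\eta_0-\eta_0'|>m^{2/q}\big)\ge\P\big(\xi_0^2>2m^{2/q}\big)\,\P\big(\xi_0^2\le m^{2/q}\big)\ge c_2/m.
\]
For independent symmetric variables $V_t$ one has $\P(\max_t|V_t|>x)\le2\,\P(|\sum_tV_t|>x)$; see \cite[Section V.5]{Feller}. With $V_t=W_t(\eta_t-\eta_t')$ this gives
\[
2\,\P\big(|S_n-S_n'|>\delta m^{2/q}\big)\ge1-(1-c_2/m)^{c_1m}\ge1-e^{-c_1c_2}>0,
\]
which contradicts \eqref{small}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AP} Arkoun, O. and Pergamenchtchikov, S. (2008). Nonparametric estimation for an autoregressive model. arXiv:0806.3012.

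\bibitem{BD} Bardet, J.-M. and Doukhan, P. (2018). Non-parametric estimation of time varying AR(1)--processes with local stationarity and periodicity. {\it Electron. J. Stat.} {\bf 12}, 2323--2354. Statements are quoted from arXiv:1705.10140.

\bibitem{BDW} Bardet, J.-M., Doukhan, P. and Wintenberger, O. (2022). Contrast estimation of time-varying infinite memory processes. {\it Stochastic Process. Appl.} {\bf 152}, 32--85. Numbering follows the preprint {\it Contrast estimation of general locally stationary processes using coupling}, arXiv:2005.07397.

\bibitem{dahl96} Dahlhaus, R. (1996). On the Kullback--Leibler information divergence of locally stationary processes. {\it Stochastic Process. Appl.} {\bf 62}, 139--168.

\bibitem{dah} Dahlhaus, R. (2012). Locally stationary processes. In {\it Handbook of Statistics} {\bf 30}. Elsevier. arXiv:1109.4174.

\bibitem{DRW} Dahlhaus, R., Richter, S. and Wu, W. B. (2019). Towards a general theory for nonlinear locally stationary processes. {\it Bernoulli} {\bf 25}, 1013--1044. arXiv:1704.02860.

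\bibitem{Feller} Feller, W. (1971). {\it An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley.

\bibitem{HH} Hall, P. and Heyde, C. C. (1980). {\it Martingale Limit Theory and Its Application}. Academic Press.

\bibitem{KL} Kristensen, D. and Lee, Y. J. (2019). Local polynomial estimation of time-varying parameters in nonlinear models. arXiv:1904.05209, version of April 2019.

\bibitem{PS} Phillips, P. C. B. and Solo, V. (1992). Asymptotics for linear processes. {\it Ann. Statist.} {\bf 20}, 971--1001.

\end{thebibliography}

\end{document}
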